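# Admissible Inertia and Regularization in a Resolvent-Free Algorithm for Accretive Operators and Hammerstein Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the inertial algorithm of Chidume, Adamu and Nnakwe for everywhere defined *m*-accretive operators that have a zero. Let $\beta_n\ge0$ be the inertial parameters, let the regularization parameters $\theta_n\in(0,1]$ decrease to zero, and put $t_n=1+\sum_{k\ge n}\beta_n\cdots\beta_k$. In a uniformly convex, $q$-uniformly smooth space, an explicit step size gives strong convergence whenever $\sum\theta_n^{q/(q-1)}/t_{n+1}=\infty$. In Hilbert spaces of dimension at least two and in complex $L_p$, $2\le p<\infty$, this condition with $q=2$ is also necessary, however the steps are chosen. If $\theta_n$ may be chosen during the run, then in every uniformly smooth space of dimension at least two the exact condition is that all $t_n$ be finite. These results need no continuity or boundedness of the operator. An application to Hammerstein equations is given.

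**Keywords:** accretive operators; inertial methods; Tikhonov regularization; strong convergence

**MSC:** 47H06; 47J25; 47H30; 65J15

## 1. Introduction

Inertial methods, which go back to Polyak [1], add a multiple $\beta_n$ of the last displacement to the current iterate. They can be viewed as discretizations of

$$u''(t)+a(t)u'(t)+Au(t)\ni0, \tag{1}$$

with weak damping corresponding to $\beta_n$ close to $1$. When $A$ is a gradient, the important choices are a constant $\beta_n$ and Nesterov's sequence [2], which tends to $1$.

We are interested in the case where $A$ is an *m*-accretive operator on a real Banach space $E$. The stationary points of (1) then solve the problem

$$\text{find } z\in E \text{ with } 0\in Az. \tag{2}$$

Proximal methods for (2) evaluate a resolvent of $A$ at each step. Bruck [3] avoided this in Hilbert spaces by combining an explicit step with a vanishing Tikhonov term. Banach space versions are due to Reich [4], Chidume [5] and Chidume et al. [6], and a quantitative analysis was given by Findling and Kohlenbach [7]. Inertia was added in the following result, where $\rho$ is the modulus of smoothness of $E$.

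**Theorem 1** (Chidume, Adamu and Nnakwe, [8])**.** *Let $E$ be uniformly smooth and let $A:E\to2^E$ be m-accretive with a zero. For $z_0,z_1\in E$, put*

$$\begin{cases}w_n=z_n+\beta_n(z_n-z_{n-1}),\\ z_{n+1}=w_n-\lambda_n\mu_n-\lambda_n\theta_nw_n,\quad \mu_n\in Aw_n,\quad n\ge1.\end{cases} \tag{3}$$

*Suppose that $\theta_n\downarrow0$, $\sum\lambda_n\theta_n=\infty$ and $\theta_{n-1}-\theta_n=o(\lambda_n\theta_n^2)$, and that, for suitable constants $\gamma_0,M>0$,*

$$\beta_n\le\gamma_0\lambda_n^4\theta_n,\qquad \rho(M\lambda_n)\le\gamma_0M\lambda_n\theta_n^2 .$$

*Then $\{z_n\}$ converges strongly to a solution of (2).*

**Remark 1.**

1. The proof in [8] uses a bound for $A$ on a ball, and its constants $M,\gamma_0$ depend on that bound and on a solution. Some such restriction is unavoidable for steps fixed in advance (Example 1).
2. The hypotheses force $\beta_n\to0$, so they exclude both Polyak's and Nesterov's choices.

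Other inertial results need more structure. Cholamjiak and Shehu [9] work in Banach spaces, using resolvents and a bound on the inertial term enforced during the run. In Hilbert spaces, Qu, Peypouquet and Staudigl [10] study a splitting extension of (3) with a Lipschitz forward operator and nonincreasing inertial parameters below $1/3$. Alves et al. [11] allow any bounded inertial sequence in Hilbert spaces, but add a projection onto an intersection of half-spaces. Attouch and Cabot [12] analyze relaxed proximal methods in Hilbert spaces through the numbers

$$t_n=1+\sum_{k=n}^\infty\beta_n\beta_{n+1}\cdots\beta_k\in[1,\infty], \tag{4}$$

which they assume to be finite. This leaves the following question.

**Question 1.** For which $\{\beta_n\}$ and $\{\theta_n\}$ can the steps in (3) be chosen so that the algorithm converges strongly for every everywhere defined *m*-accretive operator with a zero?

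Our main result, Theorem 5, gives two exact answers. For a prescribed sequence $\theta_n\downarrow0$ in $(0,1]$, in Hilbert spaces of dimension at least two and in complex $L_p$, $2\le p<\infty$, the condition is

$$\sum_{n=1}^\infty\frac{\theta_n^2}{t_{n+1}}=\infty\qquad(\text{with }1/\infty=0). \tag{5}$$

If $\theta_n\in(0,1]$ may also be chosen, then in every uniformly smooth space of dimension at least two the condition is that all $t_n$ be finite. The convergent methods use one value of $A$ per iteration and no information about a solution. They rest on Theorem 2, which also extends Theorem 1 for steps fixed in advance (Corollary 1).

Several ingredients are borrowed. The change of variables based on (4) is the one used for accelerated methods [2,12]. Normalized steps are standard in subgradient methods [13]. Cominetti, Peypouquet and Sorin [14] showed that a Tikhonov flow in a Hilbert space needs no slow-variation hypothesis when its parameter is monotone. The strategy of showing that summable steps force a Cauchy sequence comes from the existence theory of evolution equations [15]. Rotations are a familiar test for inertial dynamics [16], and our lower bounds start from a discrete form of Weyl's device of multiplying a second-order equation by the conjugate solution.

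## 2. Preliminaries

Throughout, $E$ is a uniformly smooth real Banach space with $\dim E\ge2$, $J$ is its normalized duality map, and $\Phi(x)=\frac12\|x\|^2$. Put $\omega(t)=\rho(t)/t$ and $\omega(0)=0$. The function $\rho$ is convex, $\omega$ is nondecreasing, and $\omega(t)\to0$ as $t\to0$. There is an absolute constant $L\ge1$ such that

$$\rho(t)\ge\sqrt{1+t^2}-1,\qquad \rho(st)\le Ls^2\rho(t)\quad(s\ge1,\ t\ge0); \tag{6}$$

see [17], Section 1.e. In particular, $t^2\le3\rho(t)$ on $[0,1]$, and $t^2\le C\rho(t)$ on each bounded interval. The space is *$q$-uniformly smooth*, $1<q\le2$, if $\rho(t)\le ct^q$ for some constant $c$.

An operator $A$ is *accretive* if $\langle\mu-\xi,J(w-p)\rangle\ge0$ whenever $\mu\in Aw$ and $\xi\in Ap$. It is *m-accretive* if, in addition, $I+tA$ is onto for all $t>0$. Its resolvents $(I+tA)^{-1}$ are then nonexpansive. Every continuous accretive map $E\to E$ is *m*-accretive [18].

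**Lemma 1** (Xu and Roach, [19])**.** *For each $B>0$ there is $C$ such that $\Phi(x+y)\le\Phi(x)+\langle y,Jx\rangle+C\rho(\|y\|)$ whenever $\|x\|,\|y\|\le B$.*

**Lemma 2.** *For each $B\ge1$ there is $C$, depending only on $E$ and $B$, with the following properties.*

*(a) $\|Jx-Jy\|\le C\omega(\|x-y\|)$ whenever $\|x\|,\|y\|\le B$.*

*(b) If $\gamma,r,s\ge0$, $\|a'\|,\|b\|\le B$, $\|a'-a\|\le B\gamma r$ and $\|a'-b\|\le s+Br$, then*

$$\Phi(a')\le\Phi(a)+\langle a'-a,Jb\rangle+C\gamma\big(\rho(s)+\rho(r)\big).$$

**Proof.** (a) Let $\|u\|=\|x-y\|=d>0$. Convexity and Lemma 1 give

$$\langle u,Jy\rangle\le\Phi(y+u)-\Phi(y)\le\Phi(y+u)-\Phi(x)-\langle y-x,Jx\rangle\le\langle u,Jx\rangle+C\rho(2d).$$

Take the supremum over $u$ and use (6).

(b) By convexity, $\Phi(a')\le\Phi(a)+\langle a'-a,Ja'\rangle$. Now apply (a) and the estimate

$$Br\,\omega(s+Br)\le\rho(s+Br)\le4LB^2\big(\rho(s)+\rho(r)\big).\qquad\square$$

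**Lemma 3** (Xu, [20])**.** *Let $a_n,c_n\ge0$, $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$ and $\sum c_n<\infty$. If $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n+c_n$ and $\limsup b_n\le b$, where $b\ge0$, then $\limsup a_n\le b$.*

The usual statement has $b=0$. The form above follows by applying it to $\max\{a_n-b,0\}$.

**Lemma 4** (Reich, [21])**.** *Let $A$ be m-accretive with a zero, and put $y_s=(I+s^{-1}A)^{-1}0$, so that $-sy_s\in Ay_s$. As $s\downarrow0$, $y_s$ converges strongly to a zero $y^*$ of $A$.*

In a Hilbert space, $y^*$ is the zero of least norm. Part (a) of the next lemma is due to Fitzpatrick, Hess and Kato [22], and estimates like (b) are also known (cf. [23]). We include the short proofs.

**Lemma 5.** *Let $A$ be accretive with $D(A)=E$.*

*(a) $A$ is bounded on a neighborhood of each point.*

*(b) If $E$ is also uniformly convex, $z\in E$ and $B>0$, then there are $r,C>0$ such that $\langle\mu,J(w-z)\rangle\ge r\|\mu\|-C$ whenever $\|w\|\le B$ and $\mu\in Aw$.*

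**Proof.** (a) Let $w_n\to w$ and $\mu_n\in Aw_n$, and put $a_n=1+\|\mu_n\|\omega(\|w_n-w\|)$. Given $y\in E$, pick $\xi\in A(w-y)$. Then $\langle\mu_n-\xi,J(y+w_n-w)\rangle\ge0$, so Lemma 2(a) gives $\langle\mu_n,Jy\rangle\ge-C_ya_n$. Since $J$ is odd and onto, the uniform boundedness principle gives $\|\mu_n\|\le Ca_n$. As $\omega(\|w_n-w\|)\to0$, the sequence $\{\mu_n\}$ is bounded.

(b) Let $A$ be bounded on the ball of radius $d$ about $z$. The map $J^{-1}$ is uniformly continuous on bounded sets. Hence there is $r>0$ such that $p=w-J^{-1}(J(w-z)-f)$ lies in that ball whenever $\|w\|\le B$ and $\|f\|\le r$. For $\xi\in Ap$,

$$\langle\mu,J(w-z)-f\rangle=\langle\mu,J(w-p)\rangle\ge\langle\xi,J(w-p)\rangle\ge-C.$$

Take the supremum over $f$. □

The last lemma is the standard construction behind the Kadec–Snobar theorem.

**Lemma 6.** *There are a plane $\Pi\subset E$, a real-linear identification of $\Pi$ with $\mathbb C$, and a linear map $T:E\to\Pi$ such that $\|T\|\le\sqrt2$ and $Tx=ix$ on $\Pi$.*

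**Proof.** Take any plane $\Pi$. Give it the Euclidean norm $|\cdot|\ge\|\cdot\|$ defined by the ellipse of largest area in its unit ball, and identify it isometrically with $\mathbb C$. John's theorem [24] provides finitely many contact points $u_j$ and weights $c_j>0$ such that $\sum c_j=2$ and, on $\Pi$, $x=\sum c_j(x,u_j)u_j$ and $|(x,u_j)|\le\|x\|$.

Extend $(\cdot,u_j)$ to $f_j\in E^*$ with $\|f_j\|\le1$, and put $Px=\sum c_jf_j(x)u_j$. Then $P$ is a projection onto $\Pi$. By the Cauchy–Schwarz inequality,

$$|Px|^2=\sum c_jf_j(x)(u_j,Px)\le\sqrt2\,\|x\|\,|Px|.$$

Take $T=iP$. □

## 3. Main Results

Let $\beta_n\ge0$, and let $\{z_n\}$ be generated by (3). When the numbers (4) are finite, we write

$$\gamma_n=\frac1{t_{n+1}},\qquad h_n=\lambda_nt_{n+1},\qquad\tau_n=\lambda_nt_{n+1}^2,$$

$$G_n=1+\frac{\|\mu_n\|}{1+\|w_n\|},\qquad r_n=\tau_nG_n,\qquad\varepsilon_n=\gamma_n\rho(r_n).$$

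Thus $h_n=\gamma_n\tau_n$. We use the following assumptions, in which the parameters may depend on the iterates.

(i) $t_n<\infty$ for all $n$.

(ii) $\tau_n,\theta_n\in(0,1]$, and $\{\theta_n\}$ is nonincreasing.

(iii) $\varepsilon_n\le\delta_nh_n\theta_n+c_n$, where $\delta_n,c_n\ge0$, $\delta_n\to0$ and $\sum c_n<\infty$.

(iv) $\theta_n\to0$ and $\sum h_n\theta_n=\infty$.

If $t_N=\infty$, then $\beta_n>0$ and $t_n=\infty$ for all $n\ge N$. In particular, (5) implies (i).

From here through Theorem 4, the setting is as follows:

1. $A:E\to2^E$ is *m*-accretive, $D(A)=E$ and $A^{-1}0\ne\emptyset$.
2. The points $z_0,z_1$ and the selections $\mu_n\in Aw_n$ are arbitrary.
3. $y^*$ is the zero given by Lemma 4.

**Lemma 7.** *Assume (i). Put $g_n=\mu_n+\theta_nw_n$, $e_n=(t_n-1)(z_n-z_{n-1})$ and $x_n=z_n+e_n$. Then $\sum\gamma_n=\infty$ and*

$$x_{n+1}=x_n-h_ng_n,\qquad e_{n+1}=(1-\gamma_n)(e_n-h_ng_n),\qquad w_n=x_n-(1-\gamma_n)e_n. \tag{7}$$

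**Proof.** Since $t_n-1=\beta_nt_{n+1}$, we have $w_n=z_n+\gamma_ne_n$ and $z_{n+1}-z_n=\gamma_n(e_n-h_ng_n)$. These identities give (7). Moreover,

$$\prod_{n=m}^k(1-\gamma_n)=\frac{\beta_{m+1}\cdots\beta_{k+1}t_{k+2}}{t_{m+1}}.$$

The numerator is a tail of the series defining $t_{m+1}$. Hence the product tends to $0$ for every $m$, which forces $\sum\gamma_n=\infty$. □

Under (ii), we also have

$$h_n\|g_n\|\le(1+\|w_n\|)\gamma_nr_n,\qquad h_n\theta_n\le\gamma_n\le1. \tag{8}$$

**Lemma 8.** *Under (i)–(iii), the sequences $\{x_n\}$, $\{e_n\}$, $\{w_n\}$ and $\{z_n\}$ are bounded.*

**Proof.** For $R\ge1+\|y^*\|$, to be fixed below, put

$$X_n=\frac{x_n-y^*}R,\quad W_n=\frac{w_n-y^*}R,\quad Y_n=\frac{e_n}R,\quad\zeta=\frac{\|y^*\|}R,\quad\alpha_n=\frac{h_n\theta_n}2.$$

Suppose that $\|X_n\|,\|Y_n\|\le1$ and $3\gamma_nr_n\le1$. By (7) and (8),

$$\|W_n\|\le2,\quad\|X_{n+1}-X_n\|\le3\gamma_nr_n,\quad\|X_{n+1}\|\le2,\quad\|X_{n+1}-W_n\|\le\|Y_n\|+3r_n.$$

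Accretivity and the inequality $\Phi(X_n)\le\|W_n\|^2+\|Y_n\|^2$ give

$$\langle g_n/R,JW_n\rangle\ge\theta_n\big(\|W_n\|^2-\zeta\|W_n\|\big)\ge\frac{\theta_n}2\big(\Phi(X_n)-3\rho(\|Y_n\|)-\zeta^2\big).$$

Lemma 2(b) with $B=3$ therefore yields a constant $C_1\ge2$, depending only on $E$, such that

$$\Phi(X_{n+1})\le(1-\alpha_n)\Phi(X_n)+\alpha_n\zeta^2+C_1\big(\gamma_n\rho(\|Y_n\|)+\varepsilon_n\big).$$

Next, $\|Y_{n+1}\|\le(1-\gamma_n)\|Y_n\|+3\gamma_nr_n$. By convexity and (6),

$$\rho(\|Y_{n+1}\|)\le(1-\gamma_n)\rho(\|Y_n\|)+9L\varepsilon_n.$$

Put $\Lambda_n=\Phi(X_n)+2C_1\rho(\|Y_n\|)$ and $C_2=C_1(1+18L)$. Since $\alpha_n\le\gamma_n/2$, the last two estimates and (iii) give

$$\Lambda_{n+1}\le(1-\alpha_n)\Lambda_n+\alpha_n(\zeta^2+2C_2\delta_n)+C_2c_n. \tag{9}$$

We have $\rho(\gamma_nr_n)\le\varepsilon_n\le\delta_n+c_n\to0$, so $\gamma_nr_n\to0$. Choose $N$, independently of $R$, such that

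$$3\gamma_nr_n\le1,\quad2C_2\delta_n\le\tfrac18\quad(n\ge N),\qquad C_2\sum_{n\ge N}c_n\le\tfrac14.$$

Then choose $R$ so large that $\zeta^2\le\frac18$ and $\Lambda_N\le\frac14$.

The bound $\Lambda_n\le\frac12$ implies $\|X_n\|\le1$ and $\rho(\|Y_n\|)\le\frac18<\rho(1)$, hence $\|Y_n\|\le1$. Induction with (9) now gives

$$\Lambda_n\le\tfrac14+C_2\sum_{k=N}^{n-1}c_k\le\tfrac12\qquad(n\ge N).\qquad\square$$

We record two consequences. Assume (i)–(iii), and put $\Delta_n=\gamma_n\rho(\|e_n\|)+\varepsilon_n$. By (7), (8) and Lemmas 2 and 8, for $p$ in any fixed bounded set,

$$\Phi(x_{n+1}-p)\le\Phi(x_n-p)-h_n\langle g_n,J(w_n-p)\rangle+C\Delta_n, \tag{10}$$

$$\rho(\|e_{n+1}\|)\le(1-\gamma_n)\rho(\|e_n\|)+C\varepsilon_n. \tag{11}$$

Summing (11), and applying Lemma 3 to it, we see that

$$\sum\varepsilon_n<\infty\quad\Longrightarrow\quad\sum\Delta_n<\infty\ \text{ and }\ e_n\to0. \tag{12}$$

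**Theorem 2.** *Under (i)–(iv), $\{z_n\}$ converges strongly to $y^*$.*

**Proof.** Fix $s\in(0,1]$, and consider $n$ so large that $\sigma_n:=\theta_n/s\le1$. Define

$$U_n=(1-\sigma_n)\Phi(x_n-y^*)+\sigma_n\Phi(x_n-y_s).$$

Since $\|y_s-y^*\|\le\|y^*\|$, the constants below do not depend on $s$.

Apply (10) at $p=y^*$ and $p=y_s$, with weights $1-\sigma_n$ and $\sigma_n$. Use accretivity together with $0\in Ay^*$ and $-sy_s\in Ay_s$. This gives

$$U_{n+1}\le U_n-h_n\theta_nI_n+C\Delta_n+C(\sigma_n-\sigma_{n+1}),$$

where the last term accounts for the change of weights and

$$I_n=(1-\sigma_n)\langle w_n,J(w_n-y^*)\rangle+\langle\sigma_nw_n-y_s,J(w_n-y_s)\rangle.$$

Replacing $y_s$ by $y^*$ turns $I_n$ into $\|w_n-y^*\|^2$. By Lemmas 2(a) and 4,

$$I_n\ge\|w_n-y^*\|^2-\chi(s),$$

where $\chi(s)\ge0$ is independent of $n$ and tends to $0$ as $s\downarrow0$. Also,

$$\|w_n-y^*\|^2\ge\Phi(x_n-y^*)-\|e_n\|^2\ge U_n-C\sigma_n-C\rho(\|e_n\|).$$

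Since $h_n\theta_n\le\gamma_n$, there is $C_3\ge1$ such that

$$U_{n+1}\le(1-h_n\theta_n)U_n+h_n\theta_n\big(\chi(s)+C\sigma_n\big)+C_3\Delta_n+C(\sigma_n-\sigma_{n+1}).$$

Put $\Lambda_n=U_n+2C_3\rho(\|e_n\|)$. By (11) and (iii),

$$\Lambda_{n+1}\le\Big(1-\frac{h_n\theta_n}2\Big)\Lambda_n+h_n\theta_n\big(\chi(s)+C\sigma_n+C\delta_n\big)+C(c_n+\sigma_n-\sigma_{n+1}).$$

The last term is nonnegative and summable, so Lemma 3 gives $\limsup\Lambda_n\le2\chi(s)$. As $\sigma_n\to0$,

$$\limsup_{n\to\infty}\big(\Phi(x_n-y^*)+\rho(\|e_n\|)\big)\le2\chi(s).$$

Letting $s\downarrow0$, we obtain $x_n\to y^*$ and $e_n\to0$. Hence $z_n\to y^*$. □

**Corollary 1.** *Assume (i), $\lambda_n>0$, $0<\theta_n\downarrow0$, and*

$$\sum\lambda_nt_{n+1}\theta_n=\infty,\qquad\omega(\lambda_nt_{n+1}^2)=o(\theta_n).$$

*If $\{G_n\}$ is bounded, then $z_n\to y^*$. This applies whenever $A$ has at most linear growth, and whenever $\{\mu_n\}$ is bounded.*

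**Proof.** Since $\omega(\tau_n)\to0$, we have $\tau_n\to0$, so (ii) holds after discarding finitely many terms. By (6), $\varepsilon_n\le LG_n^2h_n\omega(\tau_n)$, which gives (iii). Apply Theorem 2. □

**Remark 2.** Under the hypotheses of Theorem 1, $t_n\to1$ and $\omega(\lambda_nt_{n+1}^2)=O(\theta_n^2)$, and the argument in [8] works with a bounded sequence $\{\mu_n\}$. Corollary 1 covers that situation, without the condition on $\theta_{n-1}-\theta_n$.

We next choose the steps for given sequences $\{\beta_n\}$ and $\{\theta_n\}$.

**Theorem 3.** *Let $E$ be $q$-uniformly smooth and put $q'=q/(q-1)$. Assume either that $E$ is uniformly convex or that $A$ is bounded on bounded sets. Let $\theta_n\in(0,1]$ satisfy*

$$\theta_n\downarrow0,\qquad\sum_{n=1}^\infty\frac{\theta_n^{q'}}{t_{n+1}}=\infty. \tag{13}$$

*Then $z_n\to y^*$ for the steps*

$$\lambda_n=\frac{\theta_n^{q'-1}}{t_{n+1}^2D_nG_n},\qquad D_n=1+\sum_{k=1}^n\frac{\theta_k^{q'}}{t_{k+1}}. \tag{14}$$

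**Proof.** Assumptions (i) and (ii) hold, and $r_n=\theta_n^{q'-1}/D_n$. With $D_0=1$,

$$\varepsilon_n\le c\,\frac{D_n-D_{n-1}}{D_n^q},\qquad h_n\theta_nG_n=\frac{D_n-D_{n-1}}{D_n}.$$

Since $D_n\to\infty$, the Abel–Dini theorem gives

$$\sum\varepsilon_n<\infty,\qquad\sum h_n\theta_nG_n=\infty. \tag{15}$$

Thus (iii) holds and $\{w_n\}$ is bounded. By Theorem 2, it remains to show that $\sum h_n\theta_n=\infty$. If $A$ is bounded on bounded sets, this follows from (15).

Let $E$ be uniformly convex, and suppose that $\sum h_n\theta_n<\infty$. Put $V_n=\Phi(x_n-y^*)$. By (10) and Lemma 5(b), there is $r>0$ such that

$$rh_n\|\mu_n\|\le V_n-V_{n+1}+Ch_n+C\Delta_n.$$

Multiply by $\theta_n$ and use $\theta_n(V_n-V_{n+1})\le\theta_nV_n-\theta_{n+1}V_{n+1}$. In view of (12), summation gives $\sum h_n\theta_n\|\mu_n\|<\infty$. Since $G_n\le1+\|\mu_n\|$, this contradicts (15). □

If $\theta_n$ is computed from the preceding steps, uniform smoothness alone is enough. Fix a nondecreasing function $\eta:(0,1]\to(0,1]$ with $\omega(\eta(s))\le s$. Such a function exists because $\omega(t)\to0$ as $t\to0$. If $\rho(t)\le ct^q$ with $c\ge1$, one may take $\eta(s)=(s/c)^{1/(q-1)}$.

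**Theorem 4.** *Assume (i). Then $z_n\to y^*$ for the parameters*

$$\theta_n=\Big(1+\sum_{k<n}\lambda_kt_{k+1}\Big)^{-1},\qquad\lambda_n=\frac{\eta(\theta_n^2/G_n)}{t_{n+1}^2G_n}. \tag{16}$$

**Proof.** Assumption (ii) holds. Since $\theta_n/\theta_{n+1}=1+h_n\theta_n\le2$,

$$\varepsilon_n=h_nG_n\omega(r_n)\le h_n\theta_n^2\le2(\theta_n-\theta_{n+1}).$$

Thus $\sum\varepsilon_n<\infty$, so (iii), Lemma 8 and (12) apply. If $\sum h_n=\infty$, then $\theta_n\to0$ and $\sum h_n\theta_n\ge\sum\log(\theta_n/\theta_{n+1})=\infty$, and Theorem 2 finishes the proof.

Suppose, for a contradiction, that $\sum h_n<\infty$. There are arbitrarily large $k$ such that

$$1+\|\mu_k\|\le2(1+\|\mu_n\|)\qquad\text{for all }n\ge k. \tag{17}$$

Indeed, in any tail of $\{1+\|\mu_n\|\}$, choose a term that is at most twice the infimum of that tail.

For such a $k$, put $p_k=w_k$ and $\xi_k=\mu_k$, and define, for $n\ge k$,

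$$p_{n+1}=(I+h_nA)^{-1}p_n,\qquad\xi_{n+1}=\frac{p_n-p_{n+1}}{h_n}\in Ap_{n+1}.$$

Since $p_n=(I+h_nA)^{-1}(p_n+h_n\xi_n)$, nonexpansiveness gives $\|\xi_{n+1}\|\le\|\xi_n\|\le\|\mu_k\|$. Hence $\{p_n\}$ converges. Also $\|p_n-y^*\|\le\|w_k-y^*\|$, so the $p_n$ are bounded independently of $k$.

Apply Lemma 2(b) with $a=x_n-p_n$, $a'=x_{n+1}-p_{n+1}$ and $b=w_n-p_{n+1}$. By (7), (8) and (17),

$$\|a'-a\|=h_n\|g_n-\xi_{n+1}\|\le3(1+\|w_n\|)\gamma_nr_n,\qquad\|a'-b\|\le\|e_n\|+(1+\|w_n\|)r_n.$$

Since $\langle\mu_n-\xi_{n+1},Jb\rangle\ge0$, we obtain

$$\Phi(x_{n+1}-p_{n+1})\le\Phi(x_n-p_n)+C(h_n+\Delta_n),$$

with $C$ independent of $k$ and $n$. Consequently,

$$\sup_{n\ge k}\Phi(x_n-p_n)\le\Phi(e_k)+C\sum_{n\ge k}(h_n+\Delta_n).$$

The right-hand side tends to $0$ as $k\to\infty$. Each comparison sequence $\{p_n\}$ converges, so $\{x_n\}$ is Cauchy.

It follows that $\{w_n\}$ converges, and $\{G_n\}$ is bounded by Lemma 5(a). Since $\inf\theta_n>0$, formula (16) gives $\inf\tau_n>0$. Then $\sum h_n=\sum\gamma_n\tau_n=\infty$ by Lemma 7, a contradiction. □

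We turn to lower bounds. The next lemma places no upper bound or regularity condition on the steps.

**Lemma 9.** *Let $\ell_n,\vartheta_n\ge0$. In $\mathbb C$, put $z_0=z_1=1$ and*

$$w_n=z_n+\beta_n(z_n-z_{n-1}),\qquad z_{n+1}=w_n+\ell_n(i-\vartheta_n)w_n.$$

*(a) If $t_N=\infty$ for some $N$ and $\vartheta_n\le\frac32$ for all $n$, then $z_n\not\to0$.*

*(b) If (i) holds and $\frac1{16}\ge\vartheta_1\ge\vartheta_2\ge\cdots$, then, for infinitely many $n$,*

$$|z_n|^2\ge\frac14\exp\Big(-128\sum_{k<n}\frac{\vartheta_k^2}{t_{k+1}}\Big).$$

**Proof.** We shall use the following fact for sequences $y_n>0$ and $a_n\ge0$:

$$y_{n+1}\ge y_n+a_ny_{n+1}^2\ \text{ for all large }n\quad\Longrightarrow\quad\sum a_n<\infty. \tag{18}$$

It holds because $1/y_n-1/y_{n+1}\ge a_ny_{n+1}/y_n\ge a_n$.

Put $d_n=z_n-z_{n-1}$, $S_n=\overline{z_n}d_n$ and $\psi_\kappa(\zeta)=\operatorname{Re}\zeta+\kappa\operatorname{Im}\zeta$. For fixed $n$, write $u=\beta_nd_n$ and $f=\ell_n(i-\vartheta_n)w_n$. Then $d_{n+1}=u+f$ and

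$$S_{n+1}=\beta_nS_n+|u|^2+|f|^2+\bar fu+\ell_n(i-\vartheta_n)|w_n|^2.$$

For $\kappa\ge\vartheta_n$, it follows that

$$\psi_\kappa(S_{n+1})-\beta_n\psi_\kappa(S_n)\ge|u|^2+|f|^2+\psi_\kappa(\bar fu). \tag{19}$$

(a) Let $Q_n=\psi_{3/2}(S_n)$. Since $|\psi_{3/2}(\zeta)|\le\frac{\sqrt{13}}2|\zeta|$, inequality (19) gives

$$Q_{n+1}-\beta_nQ_n\ge\Big(1-\frac{\sqrt{13}}4\Big)(|u|^2+|f|^2)\ge\frac{|d_{n+1}|^2}{25}.$$

As $Q_1=0$, we have $Q_n\ge|d_n|^2/25$ for all $n$. Thus $z_n=0$ would imply $d_n=0$ and $z_{n-1}=0$. So no $z_n$ vanishes.

Suppose that $z_n\to0$. Then $d_m\ne0$, and hence $Q_m>0$, for some $m\ge N$. Put $M=\sup|z_n|$, $b_m=1$ and $b_n=\beta_m\cdots\beta_{n-1}>0$ for $n>m$. Since $Q_n\le2M|d_n|$, the numbers $y_n=Q_n/b_n$ satisfy

$$y_{n+1}\ge y_n+\frac{b_{n+1}}{100M^2}\,y_{n+1}^2\qquad(n\ge m).$$

By (18), $t_m=\sum_{n\ge m}b_n<\infty$, a contradiction.

(b) Define $\kappa_1=\vartheta_1$ and $\kappa_{n+1}=(1-\gamma_n)\kappa_n+\gamma_n\vartheta_n$. By induction,

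$$\vartheta_n\le\kappa_n\le\tfrac1{16},\qquad0\le\kappa_n-\kappa_{n+1}\le\gamma_n\kappa_n.$$

Summing the inequality $\kappa_{n+1}^2\le(1-\gamma_n)\kappa_n^2+\gamma_n\vartheta_n^2$ gives

$$\sum_{k<n}\gamma_k\kappa_k^2\le\frac1{256}+\sum_{k<n}\gamma_k\vartheta_k^2. \tag{20}$$

Now put

$$Q_n=\psi_{\kappa_n}(S_n),\qquad R_n=(t_n-1)Q_n,\qquad H_n=\tfrac12|z_n|^2+R_n,$$

and abbreviate $t=t_{n+1}$ and $d=d_{n+1}$. For $\kappa=\kappa_n$, the right-hand side of (19) is at least

$$\tfrac12|d|^2+\tfrac12(1-\kappa_n)(|u|^2+|f|^2)\ge\tfrac58|d|^2.$$

Since $|\operatorname{Im}S_{n+1}|=|\operatorname{Im}(\overline{z_n}d)|\le|z_n||d|$ and $t\beta_nQ_n=R_n$, we get

$$tQ_{n+1}\ge R_n+\tfrac58t|d|^2-\kappa_n|z_n||d|.$$

We insert this into the identities

$$R_{n+1}=(1-\gamma_n)tQ_{n+1},\qquad H_{n+1}=\tfrac12|z_n|^2+tQ_{n+1}-\kappa_{n+1}\operatorname{Im}S_{n+1}-\tfrac12|d|^2.$$

Using $t\ge1$ and Young's inequality, we obtain

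$$R_{n+1}\ge(1-\gamma_n)R_n-\gamma_n\kappa_n^2|z_n|^2,\qquad H_{n+1}\ge H_n+\tfrac1{16}t|d|^2-16\gamma_n\kappa_n^2|z_n|^2.$$

We claim that $H_n>0$ and $H_n+R_n\ge0$ for all $n$. This is true for $n=1$, where $H_1=\frac12$ and $R_1=0$. If it is true for $n$, then $|z_n|^2=2(H_n-R_n)\le4H_n$. Hence

$$H_{n+1}\ge(1-64\gamma_n\kappa_n^2)H_n+\tfrac1{16}t|d|^2>0 \tag{21}$$

and $H_{n+1}+R_{n+1}\ge\gamma_n(1-68\kappa_n^2)H_n\ge0$. This proves the claim.

Let $P_n=\prod_{k<n}(1-64\gamma_k\kappa_k^2)$ and $y_n=H_n/P_n$. By (21), $y_n\ge\frac12$. Suppose that $|z_n|^2\le P_n/2$ for all large $n$. For such $n$ we have $|z_{n+1}|^2\le H_{n+1}$, and so

$$\tfrac12H_{n+1}\le R_{n+1}\le2t|z_{n+1}||d|.$$

It follows that $H_{n+1}^2\le8t^2P_{n+1}|d|^2$. Then (21) gives $y_{n+1}\ge y_n+\gamma_ny_{n+1}^2/128$. By (18), $\sum\gamma_n<\infty$, contrary to Lemma 7.

Therefore $|z_n|^2>P_n/2$ infinitely often. The assertion follows from (20), the inequality $1-x\ge e^{-2x}$ on $[0,\frac14]$, and $e^{-1/2}>\frac12$. □

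Call $\{\beta_n\}$ *admissible for $E$* if some rule computing $\lambda_n>0$ and $\theta_n\in(0,1]$ from $(w_j,\mu_j)_{j\le n}$ makes (3) converge strongly to a zero of $A$. This is required for every everywhere defined *m*-accretive $A$ with a zero, all starting points and all selections. Call the pair $(\{\beta_n\},\{\theta_n\})$ *admissible for $E$* if the same is achieved by a rule for $\lambda_n$ alone.

We can now answer Question 1.

**Theorem 5.** *Let $\{\beta_n\}$ be any sequence of nonnegative numbers.*

*(a) Let $E$ be a uniformly smooth real Banach space with $\dim E\ge2$. Then $\{\beta_n\}$ is admissible for $E$ if and only if $t_n<\infty$ for all $n$.*

*(b) Let $E$ be a real Hilbert space with $\dim E\ge2$, or a nonzero uniformly convex, $2$-uniformly smooth complex Banach space regarded as a real space (for example, complex $L_p$, $2\le p<\infty$). Let $\theta_n\in(0,1]$ and $\theta_n\downarrow0$. Then $(\{\beta_n\},\{\theta_n\})$ is admissible for $E$ if and only if*

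$$\sum_{n=1}^\infty\frac{\theta_n^2}{t_{n+1}}=\infty.$$

*In each case, if the condition fails, there are one bounded linear m-accretive operator and one starting point $z_0=z_1$ for which no choice of the remaining parameters ($\lambda_n\ge0$ and, in (a), $\theta_n\in[0,1]$) gives convergence to a zero.*

**Proof.** Sufficiency follows from Theorem 4 in (a), and from Theorem 3 with $q=2$ in (b).

Suppose that some $t_N$ is infinite. Take $\Pi$ and $T$ from Lemma 6, and put $A=29I-20T$. Then $\langle Ax,Jx\rangle\ge(29-20\sqrt2)\|x\|^2$, so $A$ is *m*-accretive and its only zero is $0$. Starting from $z_0=z_1=1\in\Pi$, algorithm (3) is the recursion of Lemma 9 with

$$\ell_n=20\lambda_n,\qquad\vartheta_n=\frac{29+\theta_n}{20}\le\frac32.$$

By Lemma 9(a), $z_n\not\to0$. This proves necessity in (a), and also in (b) when (i) fails.

It remains to treat (b) when (i) holds and $\sum\theta_n^2/t_{n+1}<\infty$. In the complex case, let $A=-16iI$ and let $\Pi$ be a complex line. Since $\|e^{is}x\|$ is constant in $s$, we have $\langle Ax,Jx\rangle=0$. In the Hilbert case, let $A=-16iP$, where $P$ is the orthogonal projection onto a plane $\Pi\cong\mathbb C$.

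In both cases $A$ is *m*-accretive, leaves $\Pi$ invariant, and has no zero in $\Pi$ other than $0$. Start from $z_0=z_1=1\in\Pi$. Lemma 9(b), with $\ell_n=16\lambda_n$ and $\vartheta_n=\theta_n/16$, gives $\limsup|z_n|>0$. □

## 4. Approximating Solutions of Hammerstein Equations

An integral equation $u(x)+\int_\Omega k(x,y)f(y,u(y))\,dy=0$ has the abstract form

$$u+KFu=0, \tag{22}$$

where $K$ is the integral operator and $F$ is the superposition operator. We use the product-space reduction of Chidume and Zegeye [25].

Let $X\ne\{0\}$ be a real Banach space and write $J_qx=\|x\|^{q-2}Jx$, with $J_q0=0$. By [26], $X$ is $q$-uniformly smooth exactly when, for some $k_q\ge1$,

$$\|x+y\|^q\le\|x\|^q+q\langle y,J_qx\rangle+k_q\|y\|^q\qquad(x,y\in X). \tag{23}$$

For Theorem 6, assume that $F,K:X\to X$ are continuous, that (22) has a solution, and that one of the following holds:

1. $X$ is a Hilbert space, $q=2$, and $F,K$ are monotone.
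2. $X$ satisfies (23), and for all $x,y\in X$,
$$\langle Fx-Fy,J_q(x-y)\rangle\ge\tfrac{k_q-1}q\|x-y\|^q,\qquad\langle Kx-Ky,J_q(x-y)\rangle\ge\tfrac1q\|x-y\|^q.$$

Give $E=X\times X$ the norm $(\|u\|^q+\|v\|^q)^{1/q}$, and put $A[u,v]=[Fu-v,Kv+u]$.

**Theorem 6.** *Let $\beta_n\ge0$ satisfy (i). For arbitrary $u_0,u_1,v_0,v_1\in X$, define*

$$\begin{cases}\tilde u_n=u_n+\beta_n(u_n-u_{n-1}),\qquad\tilde v_n=v_n+\beta_n(v_n-v_{n-1}),\\ u_{n+1}=\tilde u_n-\lambda_n(F\tilde u_n-\tilde v_n+\theta_n\tilde u_n),\\ v_{n+1}=\tilde v_n-\lambda_n(K\tilde v_n+\tilde u_n+\theta_n\tilde v_n).\end{cases}$$

*With $w_n=[\tilde u_n,\tilde v_n]$ and $\mu_n=Aw_n$, choose the parameters by (16). Alternatively, if $X$ is uniformly convex, choose any $\theta_n\in(0,1]$ satisfying (13) and use (14). Then $u_n\to u^*$ and $v_n\to Fu^*$ strongly, where $u^*$ solves (22).*

**Proof.** Adding (23) over the two coordinates shows that $E$ is $q$-uniformly smooth. It is uniformly convex if $X$ is.

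Write $x=u-u'$ and $y=v-v'$. The pairing of $A[u,v]-A[u',v']$ with $J_q[x,y]=[J_qx,J_qy]$ equals

$$\langle Fu-Fu',J_qx\rangle+\langle Kv-Kv',J_qy\rangle-\big(\langle y,J_qx\rangle-\langle x,J_qy\rangle\big).$$

In case 1, the bracket vanishes. In case 2, convexity and (23) give

$$\|x\|^q+q\langle y,J_qx\rangle\le\|x+y\|^q\le\|y\|^q+q\langle x,J_qy\rangle+k_q\|x\|^q,$$

so the bracket is at most $\frac{k_q-1}q\|x\|^q+\frac1q\|y\|^q$.

Thus $A$ is continuous and accretive, hence *m*-accretive. Its zeros are the pairs $[u^*,Fu^*]$ with $u^*$ solving (22). Apply Theorem 4 or Theorem 3. □

## 5. Examples

**Example 1.** *(Steps fixed in advance cannot serve all operators.)*

Let $\lambda_n>0$ and $\beta_n,\theta_n\ge0$ be given. Choose an odd, continuous, increasing function $a:\mathbb R\to\mathbb R$ such that, for every $n$, $a(s)\ge3s/\lambda_n$ when $s\ge n$. Let $A$ act by $a$ on each coordinate of the Euclidean plane, and start from $z_0=z_1=(1,0)$. The iterates stay on the first axis.

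Suppose that $w_n$ has the sign of $z_n$ and $|w_n|\ge n$. Then $z_{n+1}$ has the opposite sign and $|z_{n+1}|\ge2|w_n|$. Hence $w_{n+1}$ has the sign of $z_{n+1}$ and $|w_{n+1}|\ge n+1$. By induction, $|z_n|\to\infty$.

**Example 2.** *(Standard inertial sequences, see Table 1.)*

For constant $\beta<1$, we have $t_n=1/(1-\beta)$.

For $\beta_n=1-(n+1)^{-c}$ with $0<c<1$, monotonicity gives $t_n\ge(n+1)^c$. The sequence $s_n=2(n+1)^c$ satisfies $s_n\ge1+\beta_ns_{n+1}$ for large $n$, so $t_n\le s_n$ eventually.

For $\beta_n=(n-1)/(n+\alpha-1)$ with $\alpha>0$, the products $\beta_2\cdots\beta_k$ have order $k^{-\alpha}$. Hence $t_2=\infty$ if $\alpha\le1$, while $t_n=(n+\alpha-2)/(\alpha-1)$ if $\alpha>1$.

**Table 1.** Admissible pairs in the spaces of Theorem 5(b), with $b>0$.

| $\beta_n$ | $\theta_n$ | Admissible exactly when |
|---|---|---|
| $\beta\in[0,1)$ | $n^{-b}$ | $b\le1/2$ |
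| $1-(n+1)^{-c}$, $0<c<1$ | $n^{-b}$ | $2b+c\le1$ |
| $\frac{n-1}{n+\alpha-1}$, $\alpha>1$ | $n^{-b}$ | never |
| $\frac{n-1}{n+\alpha-1}$, $\alpha>1$ | $(\log(n+2))^{-b}$ | $b\le1/2$ |
| $\frac{n-1}{n+\alpha-1}$, $0<\alpha\le1$ | any | never |

**Example 3.** *(Admissible inertia can slow the method down.)*

On $\mathbb C$, let $Az=(\frac1{32}-i)z$ and $z_0=z_1=1$, and let $\theta_n\in[0,\frac1{32}]$ be nonincreasing. With $\beta_n=0$ and $\lambda_n=\frac1{32}$, convergence is geometric, because $(1-2^{-10})^2+2^{-10}<1$.

With Nesterov's sequence $\beta_n=(n-1)/(n+2)$, we have $\gamma_n=2/(n+2)$. Lemma 9(b), applied with $\vartheta_n=\frac1{32}+\theta_n$, gives $|z_n|^2\ge1/(4n)$ for infinitely many $n$, whatever nonnegative steps are used.

## 6. Conclusions

For everywhere defined *m*-accretive operators with a zero, the admissibility of nonnegative inertia in algorithm (3) is decided by the numbers $t_n$. Their finiteness is necessary and sufficient in every uniformly smooth space of dimension at least two. For a prescribed regularization $\theta_n\downarrow0$, the exact condition in the spaces of Theorem 5(b) is $\sum\theta_n^2/t_{n+1}=\infty$. In other uniformly convex, $q$-uniformly smooth spaces, including real $L_p$ with $1<p<\infty$ and $p\ne2$, we have proved that (13) is sufficient, but not that it is necessary.

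## References

1. Polyak, B.T. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* **1964**, *4*, 1–17.
2. Nesterov, Y. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Math. Dokl.* **1983**, *27*, 372–376.
3. Bruck, R.E. A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space. *J. Math. Anal. Appl.* **1974**, *48*, 114–126.
4. Reich, S. An iterative procedure for constructing zeros of accretive sets in Banach spaces. *Nonlinear Anal.* **1978**, *2*, 85–92.
5. Chidume, C.E. Strong convergence theorems for bounded accretive operators in uniformly smooth Banach spaces. *Contemp. Math.* **2016**, *659*, 31–41.
6. Chidume, C.E.; Adamu, A.; Minjibir, M.S.; Nnyaba, U.V. On the strong convergence of the proximal point algorithm with an application to Hammerstein equations. *J. Fixed Point Theory Appl.* **2020**, *22*.
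7. Findling, R.; Kohlenbach, U. Rates of convergence and metastability for Chidume's algorithm for the approximation of zeros of accretive operators in Banach spaces. *Numer. Funct. Anal. Optim.* **2024**, *45*, 216–233.
8. Chidume, C.E.; Adamu, A.; Nnakwe, M.O. An inertial algorithm for solving Hammerstein equations. *Symmetry* **2021**, *13*, 376.
9. Cholamjiak, P.; Shehu, Y. Inertial forward-backward splitting method in Banach spaces with application to compressed sensing. *Appl. Math.* **2019**, *64*, 409–435.
10. Qu, S.; Peypouquet, J.; Staudigl, M. Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization. arXiv:2607.09495, **2026**.
11. Alves, M.M.; Navarro Caballero, J.E.; Geremia, M.; Marcavillaca, R.T. A strongly convergent inertial inexact proximal-point algorithm for monotone inclusions with applications to variational inequalities. arXiv:2407.03485, **2024**.
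12. Attouch, H.; Cabot, A. Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. *Math. Program.* **2020**, *184*, 243–287.
13. Alber, Ya.I.; Iusem, A.N.; Solodov, M.V. On the projected subgradient method for nonsmooth convex optimization in a Hilbert space. *Math. Program.* **1998**, *81*, 23–35.
14. Cominetti, R.; Peypouquet, J.; Sorin, S. Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. *J. Differ. Equ.* **2008**, *245*, 3753–3763.
15. Kobayashi, Y. Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. *J. Math. Soc. Jpn.* **1975**, *27*, 640–665.
16. Attouch, H.; Peypouquet, J. Convergence of inertial dynamics and proximal algorithms governed by maximally monotone operators. *Math. Program.* **2019**, *174*, 391–432.
17. Lindenstrauss, J.; Tzafriri, L. *Classical Banach Spaces II*; Springer: Berlin, Germany, 1979.
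18. Martin, R.H. A global existence theorem for autonomous differential equations in a Banach space. *Proc. Am. Math. Soc.* **1970**, *26*, 307–314.
19. Xu, Z.B.; Roach, G.F. Characteristic inequalities of uniformly convex and uniformly smooth Banach spaces. *J. Math. Anal. Appl.* **1991**, *157*, 189–210.
20. Xu, H.K. Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **2002**, *66*, 240–256.
21. Reich, S. Strong convergence theorems for resolvents of accretive operators in Banach spaces. *J. Math. Anal. Appl.* **1980**, *75*, 287–292.
22. Fitzpatrick, P.M.; Hess, P.; Kato, T. Local boundedness of monotone-type operators. *Proc. Jpn. Acad.* **1972**, *48*, 275–277.
23. Prüss, J. A characterization of uniform convexity and applications to accretive operators. *Hiroshima Math. J.* **1981**, *11*, 229–234.
24. John, F. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*; Interscience: New York, NY, USA, 1948; pp. 187–204.
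25. Chidume, C.E.; Zegeye, H. Iterative approximation of solutions of nonlinear equations of Hammerstein type. *Abstr. Appl. Anal.* **2003**, *2003*, 353–365.
26. Xu, H.K. Inequalities in Banach spaces with applications. *Nonlinear Anal.* **1991**, *16*, 1127–1138.
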